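\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\title{Unbiased estimation of Gaussian expectations\\ without factorizing the covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered Gaussian vector in $\mathbb R^d$ whose covariance matrix $M$ is given entrywise, and let $g$ satisfy a mean-square Lipschitz condition with constant $\kappa$. Kahal\'e estimates $E(g(X))$ without bias and with variance $\epsilon^2$ in time $O(d^3+d\rho^2)$, where $\rho=\kappa\tr(M^{1/2})/\epsilon$. We remove the cubic term. Under the same assumptions, our estimator takes $O(d\rho^2\ln^9d)$ expected time, preprocessing included. This can be far less than the time needed to read $M$, and is optimal up to the logarithmic factor when $\rho^2=O(d)$. For Lipschitz functions, we also replace $(\tr M^{1/2})^2$ by $\tr(M)$ in the $\epsilon^{-2}$ term, with no logarithmic loss. This gains a further factor of up to $d$.
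\end{abstract}
Keywords: Gaussian vectors, unbiased estimation, multilevel Monte Carlo, dimension reduction, sublinear algorithms

\section{Introduction}
Many quantities in derivative pricing, spatial statistics and Bayesian learning have the form $\mu=E(g(X))$, where $X\sim N(0,M)$ and $M$ is a dense $d\times d$ matrix. The usual Monte Carlo method spends $O(d^3)$ time to factorize $M$, and then $O(d^2)$ time per sample. \citet{K23} lowers the second cost by applying randomized dimension reduction \citep{K20} to the principal components of $X$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$, let $g$ be $(\kappa,M)$-Lipschitz in the sense of Section~\ref{se:reminder}, and set
\[
S=\sum_{j=1}^d\sqrt{\lambda_j},\qquad \rho=\frac{\kappa S}{\epsilon}.
\]
His algorithm, called GRDR, is unbiased and reaches variance $\epsilon^2$ in expected time
\begin{equation}\label{eq:old}
O(d^3+d\rho^2).
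\end{equation}
The first term is the cost of principal components analysis (PCA). It dominates unless $\rho\ge d$, and it does not benefit from any decay of the eigenvalues.

Several methods avoid a full factorization. When $M$ is a correlation matrix, the Markov chain of \citet{K19} reaches mean square error $\epsilon^2$ in time $O(\kappa^2d^3/\epsilon^2)$, which is the value of $d\rho^2$ for a flat spectrum. Its bias can be removed when $M$ is positive definite \citep{K22}. Polynomial and Krylov samplers \citep{CS14,VDC22} rely on products with $M$, so they read all $d^2$ entries. So do the recursive linear solvers of \citet{DS25}, whose cost is governed by spectral averages such as $S$, and factorizations based on fast matrix multiplication. Ridge leverage sampling \citep{MM17} and randomly pivoted Cholesky \citep{CETW25,E26} build a rank-$k$ approximation from about $dk$ entries, but use about $dk^2$ operations. Since a rank of order $\rho^2$ can be needed, this leads to a cost of order $d\rho^4$.

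This paper improves \eqref{eq:old} as follows. All running times include preprocessing.
\begin{enumerate}
\item Under the assumptions of \citet{K23}, we give an unbiased estimator with variance $\epsilon^2$ and expected time $O(d\rho^2\ln^9d)$ (Theorem~\ref{th:main}). Under the decay condition for which he obtains a speedup of order $d$, the time is $O(d\rho^2)+d\ln^{O(1)}d$ (Corollary~\ref{co:decay}).
\item If $g$ is $\kappa$-Lipschitz and $M$ is positive definite, the time is
\[
O\Bigl(\frac{d\kappa^2\tr(M)}{\epsilon^2}+\min\bigl(d^3,\;d\rho^2\ln^9d,\;d^{3/2}\rho\ln^9d\bigr)\Bigr)
\]
(Theorem~\ref{th:trace}). As $\tr(M)\le S^2\le d\tr(M)$, this is never worse than \eqref{eq:old}, and its $\epsilon^{-2}$ term is smaller by a factor of up to $d$.
\item For $\rho^2$ ranging from a constant to order $d$, every algorithm needs $\Omega(d\rho^2)$ time in the worst case, even if bias is allowed (Theorem~\ref{th:lower}).
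\end{enumerate}

We build $X$ as a sum of independent Gaussian increments. If $R$ is the covariance that remains to be simulated, the next increment has covariance $RWR$, where $W$ is a sparse random diagonal matrix. Each step divides our bound on $\|R\|$ by almost four, and roughly doubles the cost of multiplying by $R$. The matrices $R$ are kept in implicit form.

The construction draws on known ideas. The update $R\mapsto R-RWR$ is a discrete form of the covariance equation of stochastic localization \citep{El13}, and its factor four is that of the scaled Newton iteration of \citet{PS91}. Alternating a quadratic matrix recursion with sparsification is due, for diagonally dominant matrices, to \citet{PS14}; \citet{CCLPT15} apply it to Gaussian sampling. Our sampling probabilities play the role of ridge leverage scores, and we compute them with a block version of the diagonal estimator of \citet{BKS07}. The bias is removed by a random level, as in \citet{M11} and \citet{RG15}. The second result uses the chain of \citet{K19}, for which we prove a sharper stationary variance bound.

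We work in exact real arithmetic. An arithmetic operation, a square root, a uniform or Gaussian draw, and an access to an entry of $M$ each take unit time. Our constants and the exponent $9$ are not optimized, and we make no claim about finite-precision or practical performance.

\section{Reminder on GRDR}\label{se:reminder}
Let $d\ge2$, let $M\ne0$ be positive semi-definite, and let $g:\mathbb R^d\to\mathbb R$ be a Borel function that can be evaluated in $O(d)$ time. We write $\preccurlyeq$ for the semi-definite order. As in \citet{K19,K23}, we assume throughout that $g$ is \emph{$(\kappa,M)$-Lipschitz}, that is,
\begin{equation}\label{eq:lip}
E((g(V)-g(V'))^2)\le\kappa^2E(\|V-V'\|^2)
\end{equation}
whenever $(V,V')$ is centered Gaussian with $\cov(V)\preccurlyeq M$ and $\cov(V')\preccurlyeq M$. The constant $\kappa>0$ is given. The result we improve is the following.

\begin{theorem}[{\citealp[Theorem 4.2]{K23}}]\label{th:old}
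If $M$ is positive definite and its eigenvalues and eigenvectors are given, GRDR returns in expected time $O(d^2)$ an unbiased estimator of $\mu$ with variance at most $2\kappa^2S^2/d$.
\end{theorem}

Suppose that $M$ has rank $k$, and that its nonzero eigenvalues and the $d\times k$ matrix $Q$ of their eigenvectors are given. Theorem~\ref{th:old} then applies to $x\mapsto g(Qx)$ on $\mathbb R^k$. GRDR draws $O(k)$ coordinates of $x$ in expectation, and each draw changes $Qx$ in $O(d)$ time. Its expected time is thus $O(dk)$ and its variance is at most $2\kappa^2S^2/k$. We use this only in Corollary~\ref{co:decay}.

We denote by $\tau(\epsilon)$ the total expected time needed to obtain an unbiased estimator with variance at most $\epsilon^2$. As in \eqref{eq:old}, parameters such as the number of replications are chosen from the variance bounds. We assume that $0<\epsilon\le\kappa\sqrt{\tr(M)}$, since otherwise $g(0)$ is already within $\epsilon$ of $\mu$.

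In $O(d)$ time, we can replace $M$ by $M/\tr(M)$ and $g$ by $x\mapsto g(\sqrt{\tr(M)}\,x)-g(0)$. This multiplies $\kappa$ by $\sqrt{\tr(M)}$ and leaves $\rho$ unchanged. In Section~\ref{se:algo}, in the lemmas and proposition of Section~\ref{se:bounds}, and in the proofs of our upper bounds, we therefore assume that
\begin{equation}\label{eq:norm}
\tr(M)=1,\qquad g(0)=0.
\end{equation}
Then $1\le S\le\sqrt d$. Taking $V'=0$ in \eqref{eq:lip} gives $E(g(X)^2)\le\kappa^2$.

\section{A multilevel algorithm for Gaussian simulation}\label{se:algo}
\subsection{The algorithm description}
Set
\[
\ell=\ln d,\qquad L=\lceil2\log_2d\rceil,\qquad\delta=\frac1{8L},\qquad h=\frac{60\ell}{\delta^2},\qquad\theta_t=\Bigl(\frac12+\delta\Bigr)^{2t}.
\]
Thus $d^2\le2^L<2d^2$ and $h=O(\ell^3)$. Since $e^{4\delta L}<2$, we have $4^{-t}\le\theta_t\le2\cdot4^{-t}$ for $0\le t\le L$.

We construct non-negative diagonal matrices $\cW=(W_0,\dots,W_{L-1})$, called the \emph{weights}. Let $\xi_0,\dots,\xi_{L-1}$ be independent $N(0,I)$ vectors, independent of $\cW$. Starting from $R_0=M$ and $X_0=0$, define
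\begin{equation}\label{eq:rec}
R_{t+1}=R_t-R_tW_tR_t,\qquad X_{t+1}=X_t+R_tW_t^{1/2}\xi_t\qquad(0\le t<L).
\end{equation}
The matrices $R_t$ are symmetric, and $R_t\preccurlyeq M$. Given $\cW$, we have $X_t\sim N(0,M-R_t)$.

The weights are \emph{valid} if $0\preccurlyeq R_t\preccurlyeq\theta_tI$ for $0\le t\le L$. In that case, let $X_{L+1}$ be the sum of $X_L$ and a conditionally independent $N(0,R_L)$ vector, so that $X_{L+1}\sim N(0,M)$ given $\cW$. Otherwise, let $X_{L+1}=X_L$.

Let $J_t$ be the set of indices $i$ such that $(W_s)_{ii}>0$ for some $s<t$, and let $m_t=|J_t|$. To choose $W_t$, we estimate the diagonal of $R_t$ by the following device. Cut a uniformly random ordering of $\{1,\dots,d\}$ into $\lceil d/k\rceil$ consecutive blocks of size at most $k$, and write $j\sim i$ if $i$ and $j$ share a block. Draw independent uniform signs $\sigma_1,\dots,\sigma_d$. A \emph{$k$-probe} of a matrix $P$ is the vector $z$ with
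\[
z_i=\sigma_i\sum_{j\sim i}P_{ij}\sigma_j.
\]
Let $r$ be the least odd integer with $r\ge160\ell$. Algorithm~\ref{alg:w} generates $W_t$ from $W_0,\dots,W_{t-1}$.

\begin{algorithm}[H]
\caption{Construction of $W_t$}\label{alg:w}
\begin{algorithmic}[1]
\State $k\gets1+\lfloor m_t/(12h)\rfloor$
\State Draw $4r$ independent $k$-probes of $R_t/\theta_t$ and average them in groups of four
\State $\bar z\gets$ the coordinatewise median of the $r$ averages
\State $u_i\gets\max(k/d,\,2(\bar z_i+k/d))$ and $\pi_i\gets\min(1,hu_i)$, for $1\le i\le d$
\State Draw a diagonal matrix $D$ with independent entries: $D_{ii}=1/\pi_i$ with probability $\pi_i$, and $D_{ii}=0$ otherwise
\State \Return $W_t\gets D/((1+\delta)\theta_t)$
\end{algorithmic}
\end{algorithm}

All the weights are defined on one probability space, but each is computed only when it is needed.

\subsection{Validity of the weights}
If $0\preccurlyeq R_t\preccurlyeq\theta_tI$, the $j$-th largest eigenvalue of $R_t$ is at most $\min(\lambda_j,\theta_t)$, because $R_t\preccurlyeq M$. Hence
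\begin{equation}\label{eq:trace}
\tr(R_t)\le\sum_{j=1}^d\min(\lambda_j,\theta_t)\le\sqrt{\theta_t}\,S.
\end{equation}
We use the matrix Bernstein inequality \citep[Theorem 1.4]{T12}. If $\Xi_i$ are independent centered symmetric $d\times d$ matrices with $\|\Xi_i\|\le a$ and $\|\sum_iE(\Xi_i^2)\|\le v$, then, for $x>0$,
\[
\Pr\Bigl(\Bigl\|\sum_i\Xi_i\Bigr\|\ge x\Bigr)\le2d\exp\Bigl(-\frac{x^2}{2v+2ax/3}\Bigr).
\]

\begin{lemma}\label{le:valid}
With probability at least $1-4Ld^{-19}$, the weights are valid and $m_t\le24h2^tS$ for $0\le t\le L$.
\end{lemma}
\begin{proof}
The relations $0\preccurlyeq R_t\preccurlyeq\theta_tI$ and $m_t\le24h2^tS$ hold for $t=0$. Condition on weights $W_0,\dots,W_{t-1}$ for which they hold at some $t<L$. We show that they fail at $t+1$ with probability at most $4d^{-19}$. Put $P=R_t/\theta_t$, so that $0\preccurlyeq P\preccurlyeq I$, and put $\alpha_i=P_{ii}+k/d$. Note that $1\le k\le d$.

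\emph{The diagonal.} A probe satisfies $E(z_i)=P_{ii}$. For $j\ne i$, we have $\Pr(j\sim i)\le(k-1)/(d-1)\le k/d$. Therefore
\[
\var(z_i)=\sum_{j\ne i}\Pr(j\sim i)P_{ij}^2\le\frac kd(P^2)_{ii}\le\frac kdP_{ii}\le\frac{\alpha_i^2}4.
\]
By Chebyshev's inequality, an average of four probes misses $P_{ii}$ by more than $\alpha_i/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}\le d^{-20}$. Thus, except with probability $d^{-19}$,
\begin{equation}\label{eq:u}
\alpha_i\le u_i\le3\alpha_i\qquad(1\le i\le d).
\end{equation}
We now condition on a vector $u$ satisfying \eqref{eq:u}.

\emph{The residual.} Let $y_i=P^{1/2}e_i$, where $e_i$ is the $i$-th coordinate vector, and let $\Xi_i=(D_{ii}-1)y_iy_i^T$. If $\pi_i=1$, then $\Xi_i=0$. Otherwise, $\|y_i\|^2/\pi_i=P_{ii}/(hu_i)\le1/h$. In both cases, $\|\Xi_i\|\le1/h$ and $E(\Xi_i^2)\preccurlyeq y_iy_i^T/h$. As $\sum_iy_iy_i^T=P\preccurlyeq I$, the matrix
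\[
\Xi=\sum_i\Xi_i=P^{1/2}DP^{1/2}-P
\]
satisfies $\|\Xi\|\le\delta$, except with probability $2d\exp(-h\delta^2/3)=2d^{-19}$. By \eqref{eq:rec},
\[
R_{t+1}=\frac{\theta_t}{1+\delta}\,P^{1/2}\bigl((1+\delta)I-P-\Xi\bigr)P^{1/2}.
\]
When $\|\Xi\|\le\delta$, the middle factor lies between $I-P\succcurlyeq0$ and $(1+2\delta)I-P$. Since $x(1+2\delta-x)\le(1/2+\delta)^2$ for all real $x$, we get $0\preccurlyeq R_{t+1}\preccurlyeq\theta_{t+1}I$.

\emph{The support.} The number of nonzero entries of $D$ is a sum of independent Bernoulli variables with mean at most $h\sum_iu_i$, and $\sum_iu_i\ge1$. By the Chernoff bound, this number is at most $2h\sum_iu_i$, except with probability $e^{-h/3}\le d^{-19}$. By \eqref{eq:trace}, $\tr(P)\le2^tS$. Hence \eqref{eq:u} gives
\[
m_{t+1}\le m_t+6h(2^tS+k)\le\tfrac32m_t+12h2^tS\le24h2^{t+1}S.\qedhere
\]
\end{proof}

\subsection{The running time}
Define $Z_0=0$ and
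\begin{equation}\label{eq:Z}
Z_{t+1}=Z_t+(I-Z_tM)W_t(I-MZ_t).
\end{equation}
By induction, $Z_t$ is positive semi-definite, vanishes outside $J_t\times J_t$, and satisfies
\begin{equation}\label{eq:RZ}
R_t=M-MZ_tM.
\end{equation}
We apply $Z_t$ to vectors by recursion, without forming it. Our cost bounds involve
\[
\Gamma=\sum_{s=0}^L2^{-s}(1+m_s).
\]
We always have $1\le\Gamma\le3d$. On the event of Lemma~\ref{le:valid}, $\Gamma=O(LhS)$. Consequently,
\begin{equation}\label{eq:Gamma}
E(\Gamma)\le\sqrt{E(\Gamma^2)}=O(\ell^4S).
\end{equation}

\begin{lemma}\label{le:cost}
For $0\le t\le L+1$, the vectors $X_0,\dots,X_t$ and the weights they require can be computed in $O(\ell^42^td\,\Gamma)$ time. For $t=L+1$, this includes deciding whether the weights are valid.
\end{lemma}
\begin{proof}
List the sampled indices in order of first appearance, so that $J_t$ is a prefix of $J_{t+1}$. Let $c_t$ be the time to compute $Z_ty$, when $y$ and $Z_ty$ are represented by their coordinates in $J_t$. By \eqref{eq:Z}, we can compute $Z_{t+1}y$ through
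\[
y'=Z_ty,\qquad y''=W_t(y-My'),\qquad Z_{t+1}y=y'+y''-Z_t(My'').
\]
The vectors $y'$ and $y''$ are supported on $J_{t+1}$, and only the coordinates of $My'$ and $My''$ in $J_{t+1}$ are needed. Thus $c_{t+1}\le2c_t+O((1+m_{t+1})^2)$. As $m_s$ is non-decreasing,
\begin{equation}\label{eq:ct}
c_t=O\Bigl(\sum_{s=0}^t2^{t-s}(1+m_s)^2\Bigr)=O\bigl((1+m_t)2^t\Gamma\bigr).
\end{equation}

Consider Algorithm~\ref{alg:w} at step $t$. By \eqref{eq:RZ}, the coordinates of a probe in a block $H$ are obtained from
\[
M_{H,H}\,\sigma_H-M_{H,J_t}Z_tM_{J_t,H}\,\sigma_H,
\]
where subscripts denote submatrices and $Z_t$ is identified with its $J_t\times J_t$ block. This takes $O(k^2+km_t+c_t)$ time. There are at most $2d/k$ blocks. Moreover, $k\le1+m_t\le13hk$ and $1+m_t\le2^t\Gamma$. A probe therefore takes time
\[
O\bigl(d(1+m_t)+dc_t/k\bigr)=O(h2^td\,\Gamma).
\]
Algorithm~\ref{alg:w} uses $O(\ell)$ probes, so it runs in $O(\ell^42^td\,\Gamma)$ time.

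The vector $y=W_t^{1/2}\xi_t$ is supported on $J_{t+1}$. Hence $X_{t+1}-X_t=M(y-Z_tMy)$ is computed in $O(d(1+m_{t+1})+c_t)=O(2^td\,\Gamma)$ time. Summing over the steps proves the lemma for $t\le L$.

For $t=L+1$, we form $R_0,\dots,R_L$ explicitly. Cholesky elimination with pivoting decides whether $R_s$ and $\theta_sI-R_s$ are positive semi-definite for all $s$, and factorizes $R_L$ if they are. This takes $O(Ld^3)=O(\ell2^Ld)$ time.
\end{proof}

\subsection{Correcting for invalid weights}\label{sub:safe}
Invalid weights are rare, but they cannot be ignored. They may give $X_t$ a covariance that is not dominated by $M$, and \eqref{eq:lip} then says nothing about $g(X_t)$. Testing validity on every run would cost cubic time, so we test it only occasionally.

Let $Y$ be an estimator computed from the weights and from additional randomness. Put $\Lambda=\kappa d^2$ and $\bar Y=Y1\{|Y|\le\Lambda\}$. Let $\chi$ be a Bernoulli variable with mean $d^{-3}$ and let $X\sim N(0,M)$, with $\chi$, $X$ and $(\cW,Y)$ independent. The \emph{corrected version} of $Y$ is
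\begin{equation}\label{eq:safe}
\hat\mu=\begin{cases}Y&\text{if the weights are valid,}\\ \bar Y+\chi d^3(g(X)-\bar Y)&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{le:safe}
Assume that, for all valid weights, $E(Y\mid\cW)=\mu$ and $\var(Y\mid\cW)\le v$, where $v=O(\kappa^2d)$. Then $E(\hat\mu)=\mu$ and $\var(\hat\mu)\le v+O(\kappa^2d^{-11})$. Once $Y$ is computed, $\hat\mu$ takes $O(\ell^4d)$ additional expected time.
\end{lemma}
\begin{proof}
For invalid weights, \eqref{eq:safe} gives $E(\hat\mu\mid\cW)=E(g(X))=\mu$ and
\[
E(\hat\mu^2\mid\cW)=O\bigl(\Lambda^2+d^3(\kappa^2+\Lambda^2)\bigr)=O(\kappa^2d^7).
\]
Thus $E(\hat\mu\mid\cW)=\mu$ in both cases, and $\var(\hat\mu)=E(\var(\hat\mu\mid\cW))$. The variance bound follows because invalid weights have probability $O(d^{-18})$.

If $\chi=0$ and $|Y|\le\Lambda$, both lines of \eqref{eq:safe} equal $Y$, and no test is needed. For valid weights, $E(Y^2\mid\cW)\le\kappa^2+v$. By Markov's inequality and Lemma~\ref{le:valid}, a test is therefore needed with probability $O(d^{-3})$. In that case we generate the remaining weights, test them, and simulate $X$ by Cholesky factorization if required. By Lemma~\ref{le:cost} and the bound $\Gamma\le3d$, this always takes $O(\ell^4d^4)$ time.
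\end{proof}

\subsection{The estimator}
Our estimator has two integer parameters, $n\ge1$ and $0\le b\le L$. Let $i_1,i_2,\dots$ be random indices with $\Pr(i_s=i)=M_{ii}$, and let $\eta_1,\eta_2,\dots$ be standard Gaussian variables. They are independent of each other and of the preceding construction. For $x\in\mathbb R^d$, set $\psi_0(x)=x$ and, with $i=i_s$,
\begin{equation}\label{eq:chain}
\psi_s(x)=\psi_{s-1}(x)+\frac{\sqrt{M_{ii}}\,\eta_s-e_i^T\psi_{s-1}(x)}{M_{ii}}\,Me_i.
\end{equation}
This is the chain of \citet{K19}, written for a general diagonal. The time average
\[
G(x)=\frac1n\sum_{s=0}^{n-1}g(\psi_s(x))
\]
takes $O(nd)$ time to evaluate. When $n=1$, we have $G=g$.

\begin{algorithm}[H]
\caption{The estimator $\hat\mu_{n,b}$}\label{alg:est}
\begin{algorithmic}[1]
\State Draw an independent level $N\in\{b,\dots,L\}$ with $\Pr(N=t)=p_t$, where $p_t=2^{b-t-1}$ for $t<L$ and $p_L=2^{b-L}$
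\State Compute $X_0,\dots,X_{N+1}$ and the weights they require
\State $Y\gets G(X_b)+(G(X_{N+1})-G(X_N))/p_N$, with the same $(i_s,\eta_s)$ in all three terms
\State \Return the corrected version $\hat\mu_{n,b}$ of $Y$
\end{algorithmic}
\end{algorithm}

For $b=0$, a run performs a Cholesky factorization only with probability $O(d^{-2})$.

\section{Explicit bounds on the variance and the total time}\label{se:bounds}
We first show that time averaging preserves \eqref{eq:lip}, up to a constant. Let $B=M^{1/2}$. When $M_{ii}>0$, define the unit vector $a_i=Be_i/\sqrt{M_{ii}}$ and the projection $\Pi_i=I-a_ia_i^T$. Then $E(a_{i_s}a_{i_s}^T)=M$, and step \eqref{eq:chain} can be written as
\begin{equation}\label{eq:uchain}
Bu\longmapsto B(\Pi_{i_s}u+\eta_sa_{i_s}).
\end{equation}
In particular, it preserves $N(0,M)$. This representation and the telescoping identity in the next proof come from \citet{K19}.

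\begin{lemma}\label{le:G}
Let $(V,V')$ be as in \eqref{eq:lip} and independent of $(i_s,\eta_s)_{s\ge1}$. Then
\[
E((G(V)-G(V'))^2)\le2\kappa^2E(\|V-V'\|^2).
\]
\end{lemma}
\begin{proof}
Using the pseudo-inverse of $B$, write $V=BU$ and $V'=BU'$, where $(U,U')$ is centered Gaussian and $U$ and $U'$ have covariances at most $I$. Given the indices, \eqref{eq:uchain} preserves these properties, because $\Pi_i+a_ia_i^T=I$. We can thus apply \eqref{eq:lip} conditionally to $(\psi_s(V),\psi_s(V'))$. By convexity,
\begin{equation}\label{eq:Gconv}
E((G(V)-G(V'))^2)\le\frac{\kappa^2}n\sum_{s=0}^{n-1}E(\|Bw_s\|^2),
\end{equation}
where $w_0=U-U'$ and $w_s=\Pi_{i_s}w_{s-1}$.

Condition on $w_0$. Then $E(\|w_s\|^2)-E(\|w_{s+1}\|^2)=E(\|Bw_s\|^2)$ and $E(w_n)=(I-M)^nw_0$. Hence
\[
\sum_{s=0}^{n-1}E(\|Bw_s\|^2)=\|w_0\|^2-E(\|w_n\|^2)\le\|w_0\|^2-\|(I-M)^nw_0\|^2\le2n\|Bw_0\|^2.
\]
The last step uses $1-(1-\lambda)^{2n}\le2n\lambda$ for $0\le\lambda\le1$. As $Bw_0=V-V'$, taking expectations and substituting in \eqref{eq:Gconv} proves the lemma.
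\end{proof}

Let $v_n=\var(G(X))$, where $X\sim N(0,M)$ is independent of $(i_s,\eta_s)_{s\ge1}$. By stationarity, $v_n\le\var(g(X))\le\kappa^2$. Define
\[
\Phi_b=2^{-b}\sum_{j=1}^d\min(2^{-b},\sqrt{\lambda_j}).
\]
Since $S\ge1$,
\begin{equation}\label{eq:Phi}
4^{-b}\le\Phi_b\le\min(2^{-b}S,\,4^{-b}d).
\end{equation}

\begin{proposition}\label{pr:general}
The estimator $\hat\mu_{n,b}$ is unbiased and has expected running time $O(nd+\ell^92^bdS)$. For an absolute constant $c$,
\[
\var(\hat\mu_{n,b})\le v_n+c\kappa^2\Phi_b.
\]
\end{proposition}
\begin{proof}
Condition on valid weights. The vectors $X_0,\dots,X_{L+1}$ are then jointly Gaussian and centered, with covariances at most $M$. For $t\le L$, we have $E(\|X_{t+1}-X_t\|^2)\le\tr(R_t)$. Put $\Delta_t=G(X_{t+1})-G(X_t)$. Lemma~\ref{le:G} and \eqref{eq:trace} give
\[
E(\Delta_t^2)\le4\kappa^2\sum_{j=1}^d\min(\lambda_j,4^{-t}).
\]
For $\lambda\ge0$, the sum $\sum_{t\ge b}\min(2^t\lambda,2^{-t})$ is at most $2^{1-b}$. It is also at most $4\sqrt\lambda$, as one sees by splitting it at $2^t=\lambda^{-1/2}$ into two geometric series. Since $1/p_t\le2^{t-b+1}$,
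\begin{equation}\label{eq:corr}
\sum_{t=b}^L\frac{E(\Delta_t^2)}{p_t}\le8\kappa^22^{-b}\sum_{j=1}^d\sum_{t\ge b}\min(2^t\lambda_j,2^{-t})\le32\kappa^2\Phi_b.
\end{equation}
Given all variables except $N$, the estimator $Y$ has mean $G(X_{L+1})$ and variance at most $\sum_t\Delta_t^2/p_t$. Therefore, for valid weights,
\[
E(Y\mid\cW)=\mu,\qquad\var(Y\mid\cW)\le v_n+32\kappa^2\Phi_b\le33\kappa^2d.
\]
Lemma~\ref{le:safe} applies. Its additional variance is $O(\kappa^2\Phi_b)$, because $\Phi_b\ge4^{-L}\ge d^{-4}/4$.

The level $N$ is independent of $\Gamma$, and $E(2^N)\le(L+1)2^b$. By Lemma~\ref{le:cost} and \eqref{eq:Gamma}, Step~2 of Algorithm~\ref{alg:est} takes $O(\ell^92^bdS)$ expected time. The other steps take $O(nd+\ell^4d)$ expected time.
\end{proof}

\subsection{Removing the cost of PCA}
We can now prove our main result. The estimator that it uses has no parameter depending on the spectrum of $M$.

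\begin{theorem}\label{th:main}
Let $M\ne0$ be positive semi-definite and let $g$ be $(\kappa,M)$-Lipschitz. From the entries of $M$, one can compute an unbiased estimator of $\mu$ with
\[
\text{variance }\ O\bigl(\kappa^2S\sqrt{\tr(M)}\bigr)\qquad\text{and expected time }\ O\Bigl(\frac{dS\ln^9d}{\sqrt{\tr(M)}}\Bigr).
\]
Consequently, for $0<\epsilon\le\kappa\sqrt{\tr(M)}$,
\begin{equation}\label{eq:main}
\tau(\epsilon)=O\biggl(\frac{\kappa^2d\ln^9d}{\epsilon^2}\Bigl(\sum_{j=1}^d\sqrt{\lambda_j}\Bigr)^2\biggr).
\end{equation}
The implied constants are absolute.
\end{theorem}
\begin{proof}
Assume \eqref{eq:norm}. By Proposition~\ref{pr:general}, $\hat\mu_{1,0}$ has variance at most $(1+c)\kappa^2S$ and expected time $O(\ell^9dS)$. The average of $\lceil(1+c)\kappa^2S/\epsilon^2\rceil$ independent copies has variance at most $\epsilon^2$. This number of copies is $O(\kappa^2S/\epsilon^2)$, since $\epsilon\le\kappa$. Undoing the normalization gives the stated bounds.
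\end{proof}

Averaging $\lceil d\sqrt{\tr(M)}/S\rceil$ copies gives the variance $O(\kappa^2S^2/d)$ of Theorem~\ref{th:old} in total time $O(d^2\ln^9d)$, instead of $O(d^3)$. When $\rho^2\ln^9d=o(d)$, the algorithm reads in expectation a vanishing fraction of the entries of $M$.

When $\rho\ge d$, the cost of PCA is already amortized, and \eqref{eq:main} exceeds \eqref{eq:old} by its logarithmic factor. The next corollary removes that factor under the decay condition studied by \citet{K23}. As in that paper, it treats the diagonalization of a symmetric $m\times m$ matrix as an exact $O(m^3)$ operation. Our other results do not need this convention.

\begin{corollary}\label{co:decay}
In the setting of Theorem~\ref{th:main}, assume that $\lambda_j\le c'j^\gamma\lambda_1$ for $1\le j\le d$, where $\gamma<-2$. Then
\[
\tau(\epsilon)=O\Bigl(\frac{d\kappa^2\tr(M)}{\epsilon^2}+d\ln^ad\Bigr),
\]
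where $a$ and the implied constant depend only on $c'$ and $\gamma$.
\end{corollary}
\begin{proof}
Assume \eqref{eq:norm}, so that $S=O(1)$. Put $\beta=1+2/\gamma>0$. Splitting the sum that defines $\Phi_b$ at $j=2^{-2b/\gamma}$ shows that $\Phi_b=O(2^{-b-\beta b})$. Let $b$ be the least non-negative integer with $2^{\beta b}\ge\ell^9$, and let $n'=\lceil4^b\ell^9\rceil$. Thus $n'=O(\ell^a)$ with $a=9+18/\beta$. We may assume that $b\le L$, since this fails only for bounded $d$, where Theorem~\ref{th:main} suffices.

Generate $W_0,\dots,W_{b-1}$. We compute the nonzero eigenvalues and eigenvectors of $M-R_b=MZ_bM$ by forming $Z_b$, taking a thin QR decomposition of the columns of $M$ indexed by $J_b$, and diagonalizing an $m_b\times m_b$ matrix. By \eqref{eq:ct}, this takes $O(m_bc_b+dm_b^2)=O(4^bd\,\Gamma^2)$ time. By \eqref{eq:Gamma}, the expected time so far is $O(n'd)$.

Let $k\le m_b$ be the rank of $M-R_b$. Let $Y_1$ be the average of $\lceil n'/k\rceil$ runs of GRDR for this covariance matrix, with $Y_1=0$ if $k=0$. Its expected time is $O(d(n'+E(k)))=O(n'd)$. For valid weights, $M-R_b\preccurlyeq M$. Hence $g$ is $(\kappa,M-R_b)$-Lipschitz, and the eigenvalues of $M-R_b$ are at most those of $M$. By the remark after Theorem~\ref{th:old}, $Y_1$ has conditional mean $E(g(X_b)\mid\cW)$ and conditional variance $O(\kappa^2/n')$.

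Let $Y_2$ be the average of $2^b$ copies of $(g(X_{N+1})-g(X_N))/p_N$. The copies share the weights $\cW$, and are conditionally independent of each other and of $Y_1$. The expected time is $O(\ell^94^bd)=O(n'd)$. For valid weights, $Y_2$ has conditional mean $\mu-E(g(X_b)\mid\cW)$. By \eqref{eq:corr}, its conditional variance is $O(\kappa^22^{-b}\Phi_b)=O(\kappa^2/n')$.

By Lemma~\ref{le:safe}, the corrected version of $Y_1+Y_2$ is unbiased, with variance $O(\kappa^2/n')$ and expected time $O(n'd)$. Averaging independent copies proves the corollary.
\end{proof}

\subsection{Replacing $S^2$ by the trace}
In this subsection, $M$ is positive definite, $g$ is locally Lipschitz, and
\begin{equation}\label{eq:grad}
E(\|\nabla g(X)\|^2)\le\nu^2
\end{equation}
for some $\nu>0$. A $\kappa$-Lipschitz function satisfies both \eqref{eq:lip} and \eqref{eq:grad} with $\nu=\kappa$. The normalization \eqref{eq:norm} multiplies $\nu$ by $\sqrt{\tr(M)}$.

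We recall three facts on Hermite expansions; see \citet[Chapter 4]{J97} and \citet[Section 1.2]{N06}. Let $U\sim N(0,I)$. For a matrix $C$ and a tensor $F$, write $C\cdot F$ for the action of $C$ on the first index of $F$.
\begin{enumerate}
\item[(a)] Each $\phi\in L^2(N(0,I))$ is represented by symmetric tensors $\phi_k$ of order $k\ge0$. We have $\phi_0=E(\phi(U))$ and $\langle\phi,\phi'\rangle=\sum_k\langle\phi_k,\phi'_k\rangle$.
\item[(b)] If $\Pi$ is an orthogonal projection, conditional expectation given $\Pi U$ maps $\phi_k$ to $\Pi^{\otimes k}\phi_k$.
\item[(c)] If $\phi$ is locally Lipschitz, and $\phi$ and $\nabla\phi$ are square-integrable, then $E(\|C\nabla\phi(U)\|^2)=\sum_{k\ge1}k\|C\cdot\phi_k\|^2$.
\end{enumerate}

\begin{lemma}\label{le:vn}
Under \eqref{eq:norm} and \eqref{eq:grad}, we have $v_n\le2\nu^2/n$ for $n\ge1$.
\end{lemma}
\begin{proof}
Let $f(u)=g(Bu)-\mu$, and let $\cP_i$ be conditional expectation given $\Pi_iU$. The chain followed by $u$ in \eqref{eq:uchain} has transition operator $\cP=\sum_iM_{ii}\cP_i$. This is an average of orthogonal projections, so it is self-adjoint and positive semi-definite.

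Let $\phi$ be square-integrable. By (b) and the inequality $\|\Pi_i^{\otimes k}\phi_k\|\le\|\Pi_i\cdot\phi_k\|$,
\[
\langle\phi,(I-\cP_i)\phi\rangle=\sum_{k\ge1}\bigl(\|\phi_k\|^2-\|\Pi_i^{\otimes k}\phi_k\|^2\bigr)\ge\sum_{k\ge1}\langle\phi_k,(a_ia_i^T)\cdot\phi_k\rangle.
\]
As $\sum_iM_{ii}a_ia_i^T=B^2$, averaging over $i$ gives
\[
\langle\phi,(I-\cP)\phi\rangle\ge\sum_{k\ge1}\|B\cdot\phi_k\|^2.
\]
On the other hand, $B^{-1}\nabla f(u)=\nabla g(Bu)$ almost everywhere. By (c), $\sum_{k\ge1}\|B^{-1}\cdot f_k\|^2\le\nu^2$. Since $f_0=0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:dual}
\langle f,\phi\rangle^2=\Bigl(\sum_{k\ge1}\langle B^{-1}\cdot f_k,B\cdot\phi_k\rangle\Bigr)^2\le\nu^2\langle\phi,(I-\cP)\phi\rangle.
\end{equation}
Now take $\phi=\sum_{s=0}^{n-1}\cP^sf$. All the numbers $\langle f,\cP^sf\rangle$ are non-negative, and so
\[
\langle\phi,(I-\cP)\phi\rangle=\langle\phi,f-\cP^nf\rangle\le\langle\phi,f\rangle.
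\]
Together with \eqref{eq:dual}, this shows that $\langle f,\phi\rangle\le\nu^2$. Finally, by stationarity,
\[
v_n=\frac1{n^2}\sum_{0\le s,s'<n}\langle f,\cP^{|s-s'|}f\rangle\le\frac2n\langle f,\phi\rangle.\qedhere
\]
\end{proof}

For a correlation matrix and a $\kappa$-Lipschitz function, the lemma gives $v_n\le2\kappa^2d/n$. For the chain started at $0$, \citet{K19} bounds the mean square error by $18\kappa^2d^2/n$, and gives an example with $n=\Theta(d)$ where the bias makes this tight. The levels of Section~\ref{se:algo} remove that bias.

\begin{theorem}\label{th:trace}
Let $M$ be positive definite. Let $g$ be $(\kappa,M)$-Lipschitz and locally Lipschitz, and assume \eqref{eq:grad}. Then, for $0<\epsilon\le\kappa\sqrt{\tr(M)}$ and $\rho=\kappa S/\epsilon$,
\[
\tau(\epsilon)=O\Bigl(\frac{d\nu^2\tr(M)}{\epsilon^2}+\min\bigl(d^3,\;d\rho^2\ln^9d,\;d^{3/2}\rho\ln^9d\bigr)\Bigr).
\]
\end{theorem}
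\begin{proof}
Assume \eqref{eq:norm} and let $n=\lceil4\nu^2/\epsilon^2\rceil$. By Lemma~\ref{le:vn}, $v_n\le\epsilon^2/2$. Simulating $X$ by Cholesky factorization and returning $G(X)$ shows that $\tau(\epsilon)=O(nd+d^3)$.

Let $b$ be the least non-negative integer such that $c\kappa^2\min(2^{-b}S,4^{-b}d)\le\epsilon^2/2$. As $\epsilon\le\kappa$, we have $2^bS=O(\min(\rho^2,\sqrt d\,\rho))$. If $b\le L$, Proposition~\ref{pr:general} and \eqref{eq:Phi} give $\tau(\epsilon)=O(nd+\ell^92^bdS)$. If $b>L$, then $d^3\le2^bd$, and the same bound follows from the first paragraph.
\end{proof}

\subsection{A lower bound}
A \emph{query} is the reading of an entry of $M$ or the evaluation of $g$ at a point. The next theorem concerns randomized algorithms that learn about $M$ and $g$ only through queries. Its proof uses hidden blocks, in the spirit of the lower bound of \citet{MW17} for low-rank approximation.

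\begin{theorem}\label{th:lower}
Let $d$ be sufficiently large and let $k$ be an integer with $1\le k\le d/5$. Suppose that an algorithm estimates $\mu$ with mean square error at most $\epsilon^2=10^{-6}d$, for every $1$-Lipschitz function $g$ and every correlation matrix $M$ of rank at most $k$. Then, on some such input, its expected number of queries exceeds $dk/4000$.
\end{theorem}
\begin{proof}
Draw independent uniform labels $c_i\in\{1,\dots,k\}$ and signs $\sigma_i$, for $1\le i\le d$. Let $M_{ij}=\sigma_i\sigma_j1\{c_i=c_j\}$. This is the covariance matrix of $X=(\sigma_iU_{c_i})_{i\le d}$, where $U\sim N(0,I_k)$. Let $\mathcal V$ be the set of vectors $(\sigma_iu_{c_i})_{i\le d}$, with $u\in\mathbb R^k$, that have at most $d/20$ coordinates smaller than $1/40$ in absolute value. Define the $1$-Lipschitz function
\[
g(x)=(r_0-\operatorname{dist}(x,\mathcal V))^+,\qquad r_0=\frac1{40}\sqrt{\frac d{20}}.
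\]
As $\Pr(|U_1|<1/40)\le1/50$, Markov's inequality gives $\Pr(X\in\mathcal V)\ge0.6$ for all labels and signs. Thus $\mu\ge0.6\,r_0$.

If $g(x)>0$, then $x$ is within $r_0$ of some $v\in\mathcal V$, and $|x_i-v_i|\ge1/40$ for fewer than $d/20$ indices. Hence there is $s\in\{-1,1\}^k$ such that
\begin{equation}\label{eq:signs}
\sigma_is_{c_i}x_i>0\quad\text{for all but at most $d/10$ indices $i$.}
\end{equation}

Assume that the expected number of queries is at most $dk/4000$ on every input. Run the algorithm on $M$ and the zero function, and stop it after $q=\lfloor dk/400\rfloor$ queries. It is interrupted with probability at most $0.1$. Call an index \emph{linked} once a nonzero off-diagonal entry in its row or column has been read.

Consider a query of $M_{ij}$, with $i\ne j$, at a time when $i$ is unlinked and has appeared in fewer than $k/2$ off-diagonal queries. Condition on the algorithm's random choices, the past answers, the signs, and all labels other than $c_i$. The past answers only exclude, as values of $c_i$, the labels of its earlier partners. So $c_i$ is uniform on more than $k/2$ values, and the query links $i$ with probability at most $2/k$. Each query involves two indices, so at most $4q/k$ indices become linked in this way in expectation. At most $4q/k$ indices appear in $k/2$ or more queries. The expected number of linked indices is therefore at most $8q/k\le d/50$. With probability at least $0.9$, at least $0.8d$ indices remain unlinked.

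Given the labels, the algorithm's random choices and all the answers, the evaluation points are fixed. The signs of the unlinked indices are still independent and uniform, since flipping them changes no answer. Suppose that there are $d'\ge0.8d$ such indices. For fixed $x$ and $s$, each violates the inequality in \eqref{eq:signs} independently, with probability at least $1/2$. Since $d/10\le d'/8$, Hoeffding's inequality shows that \eqref{eq:signs} has probability at most $\exp(-2d'(3/8)^2)\le e^{-0.225d}$. Hence $g$ is nonzero at some evaluation point with conditional probability at most $q2^ke^{-0.225d}$. This is less than $0.1$ for large $d$.

With probability at least $0.7$, the run is thus uninterrupted and evaluates the function only at zeros of $g$. With the same random choices, the algorithm then returns the same value on $(M,g)$ and on $(M,-g)$, whose true values are $\mu$ and $-\mu$. Averaged over these inputs, its mean square error is at least $0.7(0.6\,r_0)^2>10^{-6}d$. This is a contradiction.
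\end{proof}

These inputs satisfy $S^2\le kd$, and so $\rho^2\le10^6k$. Theorem~\ref{th:main} handles them in $O(dk\ln^9d)$ time. As a function of $d$ and $\rho$, the bound \eqref{eq:main} is therefore optimal up to its logarithmic factor when $\rho^2$ lies between a large constant and order $d$. We do not claim optimality for larger $\rho$.

\subsection{A Basket option}
Consider the example of \citet{K19,K23}: a call with strike $K$ and maturity $t$ on the average of $d$ log-normal stocks with unit initial prices. The maturity and the volatilities $\sigma_i$ are bounded independently of $d$. If $r$ is the interest rate and $M$ is the correlation matrix of the log-prices, the option price is $E(g(X))$, with
\[
g(x)=\Bigl(\frac1d\sum_{i=1}^d\exp\bigl(\sigma_i\sqrt t\,x_i-\sigma_i^2t/2\bigr)-Ke^{-rt}\Bigr)^+.
\]
Here $\tr(M)=d$ and $S\le d$. \citet{K19} proves \eqref{eq:lip} with $\kappa=O(d^{-1/2})$. When $M$ is positive definite, direct differentiation gives
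\[
E(\|\nabla g(X)\|^2)\le\frac1{d^2}\sum_{i=1}^d\sigma_i^2t\,e^{\sigma_i^2t}=O(1/d),
\]
so \eqref{eq:grad} holds with $\nu=O(d^{-1/2})$.

The table compares the resulting bounds on $\tau(\epsilon)$ for positive definite $M$ and $0<\epsilon\le1$. The notation $\tilde O$ hides powers of $\ln d$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Spectrum&\citet{K23}&This paper&\\
\hline
$\lambda_j\le c'j^\gamma\lambda_1$, $\gamma<-2$&$O(d^3+d\epsilon^{-2})$&$\tilde O(d)+O(d\epsilon^{-2})$&Corollary~\ref{co:decay}\\
$\lambda_j\le c'j^{-2}\lambda_1$&$O(d^3)+\tilde O(d\epsilon^{-2})$&$\tilde O(d\epsilon^{-2})$&Theorem~\ref{th:main}\\
arbitrary&$O(d^3+d^2\epsilon^{-2})$&$\tilde O(d^2\epsilon^{-1})+O(d\epsilon^{-2})$&Theorem~\ref{th:trace}\\
\hline
\end{tabular}
\end{center}
The bound of \citet{K19} is $O(d^2\epsilon^{-2})$ in all three cases. At fixed accuracy, the first two lines price the option in time nearly linear in $d$. The third line shows that the gain of a factor $d$ in the $\epsilon^{-2}$ term requires no decay of the eigenvalues.

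\end{document}
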